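# No Synergy Identifies Path-Level Removal Effects of Ads in Heterogeneous Linear Point Process Models with Analytic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-level attribution asks whether a given conversion would have occurred had certain ads been withheld. Point process methods answer by postulating how the observed and counterfactual paths share their randomness. We show when this postulate can be derived.

Suppose that the path under each ad schedule is distributed as in a mixture of linear Hawkes models with analytic kernels and finite mean counts. Graphs, kernels, baselines and unlogged event types may vary arbitrarily across customers. Suppose also that ads have no synergy: together they add no more to a customer's cumulative counts than the sum of what they add separately. Then, for almost every schedule, the joint law of the paths under all its sub-schedules is unique. The probability that given ads were necessary for a conversion is the posterior mean of the total removal effect of Tao et al. (2023). Neither monotonicity nor cross-world independence is assumed.

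We also establish limits. Monotonicity cannot replace the absence of synergy. In a model with one ad type and a Bernstein link, identification holds exactly when the link is affine. If a model with a common response fits within Wasserstein distance $\eta$, counterfactual probabilities for fixed counts are correct to order $\sqrt\eta$ up to logarithms, and this exponent is sharp.

## 1 Introduction

Multi-touch attribution is a question about a path that nobody observes. A customer sees a display ad on Monday, searches for the product on Wednesday, and buys it on Friday. Would this purchase have occurred without the ad? An experiment reveals the distribution of paths with the ad and the distribution without it. It does not reveal which path in one arm corresponds to which path in the other, and the answer depends on that correspondence.

Tao et al. (2023) proposed an answer, the *total removal effect*. They fit a linear graphical point process, delete the touchpoints of interest, and thin the later events by the resulting intensity ratios. The thinned path has the correct distribution, which justifies the score after aggregation over customers.

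This does not justify the score on an individual path. Section 3.3 gives a population that follows the model exactly under every schedule and in which ads never prevent or move a conversion. In that population, the true probability that the ad was necessary is $0$ or $1$ on paths whose total removal effect is $1/2$. We ask what must be assumed about customers before the data determine the path-level score.

### 1.1 Related Literature

Three lines of work bear on this question.

- **Counterfactual point processes.** Besides Tao et al. (2023), the closest work is Noorbakhsh and Gomez Rodriguez (2022). They identify each accept-or-reject step of thinning through monotonicity, within a structural model with independent noise variables, and they treat linear Hawkes processes by branching. Leclère et al. (2026) assume that both worlds share one Poisson random measure and derive its law given the observed path. In all three papers, the way randomness is shared between worlds is part of the model.

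- **Probabilities of causation.** Monotonicity identifies the probability of necessity for a binary outcome (Tian and Pearl, 2000). For event times, Robins and Greenland (1989) showed that the excess rate fraction need not equal the probability of causation when individuals are heterogeneous. Joint laws of potential outcomes can be recovered by assuming that effects are independent of baselines (Heckman, Smith and Clements, 1997), or that an association between potential outcomes is the same across trials (Wu and Mao, 2025). Our restriction is a shape constraint on individual responses, in the spirit of Manski (1997).

- **Exchangeable sums.** Aldous (1985) asked whether the laws of the partial sums determine an exchangeable sequence. Evans and Zhou (1999) showed that they do for countable mixtures of nonnegative i.i.d. sequences but not in general; see also Lin (2016). Our problem has this form, with an additional baseline term and with uncountable mixtures.

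### 1.2 Our Approach

We begin with one potential path for each ad schedule and leave their dependence unspecified. The argument has three steps.

Firstly, the linear model has additive mean counts. A subadditive quantity with an additive mean is additive almost surely. Each ad therefore contributes its own increment, and we show that this increment can only add events.

Secondly, the increments of randomly timed ads are exchangeable. By de Finetti's theorem, they are independent given a latent description of the customer. This does not yet identify anything, because different latent descriptions can produce the same data.

Thirdly, we remove that ambiguity using the direction of time. We construct a single test function whose values near the end of the observation period distinguish all analytic response laws. Ads shown at that stage cannot affect earlier events. They therefore determine the customer's response law while the test function remains free at all earlier times. The construction is analogous to the universal inputs of control theory (Sussmann, 1979).

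### 1.3 Our Contributions

Firstly, we prove that path-level counterfactuals for almost every ad schedule are identified in mixtures of linear models with analytic kernels and finite means, provided there is no synergy (Theorem 1). The mixing distribution is otherwise unrestricted. The same conclusion holds if ads instead have no redundancy, or interact only up to a bounded order. We know of no earlier result that derives the thinning counterfactual without assuming independence across worlds. Theorem 2 expresses the identified score through the total removal effect.

Secondly, we determine the role of linearity. With one ad type, every nonaffine Bernstein link destroys identification under no synergy (Theorem 3). When a model with a common response fits within $\eta$, the loss at the level of counts is of order $\sqrt\eta$ up to logarithms (Theorem 4).

Throughout, the removed touchpoints are ones that the firm can schedule. Customer-initiated events may mediate their effects, and we condition on all logged events.

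Section 2 sets up the model, Section 3 presents the identification results, Section 4 studies departures from linearity, and Section 5 concludes. Proofs are in the supplementary materials.

## 2 Potential Paths and the Graphical Point Process Model

### 2.1 Potential Paths

Fix a horizon $T<\infty$. Let $\mathcal E_{\mathrm f}$ and $\mathcal E_{\mathrm c}$ be finite sets of firm-initiated types and logged customer-initiated types, with conversion labeled $1\in\mathcal E_{\mathrm c}$.

An *ad* is a pair $x=(s,z)\in\mathcal X=[0,T)\times\mathcal E_{\mathrm f}$, and a *schedule* is a finite set of ads. "Almost every schedule" means Lebesgue-almost every $m$-tuple of ads for each $m\ge0$, so it includes the empty schedule. A *path* is a finite set of events $y=(t,e)\in(0,T)\times\mathcal E_{\mathrm c}$, identified with its counting measure.

**Definition 1 (Population).** A population is a family of random paths $N[A]$ on one probability space, indexed by schedules. We require that the joint law of $(N[\{x_i:i\in S\}])_{S\subseteq\{1,\dots,m\}}$ be a Borel function of $(x_1,\dots,x_m)$.

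Thus $N[A]$ is what a randomly chosen customer would do under $A$. We write $N_e[A](t)$ for its number of type-$e$ events up to time $t$, and $N[x]$ for $N[\{x\}]$.

For $R\subseteq A$ and a conversion $y$ on an observed path $D$, the *probability of necessity* is
$$
\mathrm{PN}_y(R\mid A,D)=\mathbb P\big(y\notin N[A\setminus R]\ \big|\ N[A]=D\big).
$$
An experiment that delivers Poisson-timed ads independently of the customer determines the law of $N[A]$ for almost every $A$. The probability of necessity depends on the joint law under two schedules.

### 2.2 The Heterogeneous Graphical Point Process Model

In the linear model, each customer-initiated type $e$ has conditional intensity
$$
\lambda_e(t\mid\mathcal H_t)=\mu_e(t)+\sum_{e'}\int_{[0,t)}h_{e'e}(t-u)\,dN_{e'}(u). \tag{1}
$$
The baselines $\mu_e\ge0$ are integrable, the kernels $h_{e'e}\ge0$ are bounded, and the sum runs over ad types and customer-initiated types. Tao et al. (2023) take constant baselines and $h_{e'e}=\alpha_{e'e}\psi_{e'e}$ with known $\psi_{e'e}$, with the same parameters for everyone.

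We allow finitely many additional customer-initiated types that are never logged. We also let the whole parameter $\theta$, consisting of these types, the baselines and the kernels, be a random element of a standard Borel space.

By the branching representation (Hawkes and Oakes, 1974), the logged path given $\theta$ is the sum of a no-ad path and one independent cluster for each ad. We use only the following structure.

**Definition 2 (Cluster population).** A *response* is a family $Q=(Q_z)_{z\in\mathcal E_{\mathrm f}}$ of laws on paths. For $x=(s,z)$, let $Q_x$ be the law obtained from $Q_z$ by delaying all events by $s$ and discarding those at or after $T$.

Let $(B,Q)$ be a random path and a random response with joint law $\Pi$. Given $(B,Q)$, draw independent clusters $C_x\sim Q_x$. The cluster population is
$$
N^\Pi[A]=B+\sum_{x\in A}C_x .
$$

### 2.3 Regular Responses

Write $m^{Q_z}_{e_1\dots e_n}(t_1,\dots,t_n)$ for the factorial moment density of $Q_z$, that is, the expected density of $n$ distinct events with these times and types.

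**Definition 3 (Regular class).** A set $\mathcal Q$ of responses is regular if two conditions hold.

1. For each $Q\in\mathcal Q$ there is $\delta>0$ such that all these densities exist for times below $\delta$ and extend smoothly from $\{0<t_1<\dots<t_n<\delta\}$ to its closure.
2. The Taylor coefficients of the densities at the origin determine $Q$ within $\mathcal Q$.

**Proposition 1.** *Each of the following classes is regular.*

*(i) All responses of model (1), with any finite number of unlogged types, whose kernels agree on $(0,T)$ with functions analytic near $[0,T]$.*

*(ii) All responses of model (1) with no unlogged types and $h_{e'e}=\alpha_{e'e}\psi_{e'e}$. Here $\alpha\ge0$ is arbitrary, and each fixed $\psi_{e'e}$ agrees on some $(0,\delta)$ with a nonzero function analytic near $[0,\delta]$.*

Class (i) includes exponential and Gaussian kernels with customer-specific scales. Class (ii) includes the constant-window kernel. Together they cover the three kernels given as examples by Tao et al. (2023).

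## 3 Identification of Removal Effects

### 3.1 The Joint Law of Potential Paths

**Assumption 1 (Fit).** There is a cluster population such that, for almost every schedule $A$, the paths $N[A]$ and $N^\Pi[A]$ have the same law and a finite expected number of events. Its response $Q$ lies almost surely in a regular Borel set $\mathcal Q$.

This assumption concerns one schedule at a time. It says that the model describes the data, and it leaves open how customers actually generate them.

Every mixture with finite mean counts over either class in Proposition 1 is a cluster population of the required kind. Indeed, subsets of regular classes are regular, and Lusin's theorem supplies a $\sigma$-compact subset of full probability.

**Assumption 2 (Interactions).** One of the following conditions holds almost surely for almost every schedule $A$.

(a) *No synergy.* For all $e$ and $t$,
$$
N_e[A](t)-N_e[\emptyset](t)\le\sum_{x\in A}\big(N_e[x](t)-N_e[\emptyset](t)\big). \tag{2}
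$$

(b) *No redundancy.* The reverse of (2) holds for all $e$ and $t$.

(c) *Bounded order.* For some fixed $d$, we have $\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}N[A']=0$ whenever $|A|>d$.

Assumption 2 compares several worlds and is a substantive restriction. However, it contains no independence statement. Condition (a) is weaker than diminishing returns to advertising. It involves only cumulative counts, so it does not require events to keep their timestamps across worlds. Condition (c) allows interactions of either sign.

**Theorem 1.** *Under Assumptions 1 and 2, for almost every schedule $A$,*
$$
\big(N[A']\big)_{A'\subseteq A}\ \overset{d}{=}\ \big(N^\Pi[A']\big)_{A'\subseteq A}.
$$

In particular, at such schedules an ad never prevents, delays or advances an event. Moreover, the contributions of different ads are independent of one another and of the no-ad path, given a response with the distribution specified by the fitted model.

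### 3.2 Total Removal Effect

We recall the score of Tao et al. (2023). Let $\bar D$ consist of the ads and all customer events, logged or not, and let $\lambda(y\mid\bar D)$ be the intensity (1) at an event $y$. Start with $R^\diamond=R$. Visit the customer events before the conversion $y^\star$ in time order, and add each event $y$ to $R^\diamond$ with probability
$$
1-\frac{\lambda(y\mid\bar D\setminus R^\diamond)}{\lambda(y\mid\bar D)}. \tag{3}
$$
The total removal effect $\mathrm{att}^{(\mathrm{total})}_{y^\star}(R\mid\bar D;\theta)$ is the expectation of (3) at $y=y^\star$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, with $\Pi$ arising from a mixture of models (1). For almost every $A$, every $R\subseteq A$, almost every path $D$ under the law of $N[A]$, and every conversion $y^\star\in D$,*
$$
\mathrm{PN}_{y^\star}(R\mid A,D)=\mathbb E\Big[\mathrm{att}^{(\mathrm{total})}_{y^\star}(R\mid\bar D;\theta)\ \Big|\ A,D\Big].
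$$
*The expectation is over $\theta$ and the unlogged events in the fitted mixture. If $\theta$ is constant and all types are logged, the probability of necessity is the total removal effect itself.*

The left side does not refer to the mixture. Hence all mixtures that satisfy Assumption 1 give the same score, even if they disagree about the unlogged part of the graph.

### 3.3 Remark on the Two Assumptions

Both examples below have one ad type, and conversions are the only customer events. We call an ad *early* if it is shown before time $1$.

**Example 1 (Monotonicity cannot replace Assumption 2).** Let $T=3$, and let the baseline and the kernel both equal $1$. Let $I(A)$ indicate that $A$ contains an early ad. Take independent unit-rate Poisson processes $U$ and $U'$ on $(1,3)$, and set
$$
N[A]=U+I(A)U'+L[A].
$$
Here $L[A]$ consists of the times of the points of an independent unit-rate planar Poisson process lying between zero and $\lambda(t\mid A)-(1+I(A))\mathbf 1_{(1,3)}(t)$. This curve is nonnegative and nondecreasing in $A$. So $N[A]$ follows model (1) and increases with $A$ under inclusion.

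Let $\sigma_t=\delta_{\{t\}}-\delta_\emptyset$, a signed measure on paths. Add to the joint law of $(U,U')$ the signed measure
$$
\exp(-4)\int_1^2\!\!\int_2^3(\sigma_t\otimes\sigma_u-\sigma_u\otimes\sigma_t)\,du\,dt .
$$
Its negative terms sit at $(\{u\},\{t\})$, $(\{t\},\emptyset)$ and $(\emptyset,\{u\})$. The original density at each is $\exp(-4)$, so the result is a probability law.

The law of $U$ is unchanged because each $\sigma$ has mass zero. The law of $U+U'$ is unchanged because convolution is commutative. Thus the model still fits every schedule, and monotonicity still holds.

Now take a single early ad and a path with a single conversion. The probability of necessity is $1$ if the conversion lies in $(1,2)$ and $0$ if it lies in $(2,3)$. The total removal effect is $1/2$ in both cases.

**Example 2 (Additivity alone is not enough).** Let $T=2$, and let $\xi$ be standard exponential. Only early ads have an effect, and all conversions fall in $(1,2)$.

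In the first population, the no-ad path and the cluster of each early ad are Poisson processes of rate $\xi$, independent given $\xi$. In the second, the no-ad path has the same marginal law but is independent of $\xi$. Each early ad then contributes a Poisson$(\xi)$ number of independent paths with that law.

Take $k$ early ads, a function $v$ with values in $[-1,0]$, and $a=\int_1^2v(t)\,dt$. The functionals $\mathbb E\prod_{t\in N[A]}(1+v(t))$ of the two populations are the two sides of the identity
$$
\frac1{1-(k+1)a}=\frac1{1-a}\cdot\frac1{1-ka/(1-a)} .
$$
So the populations agree under every schedule, and both satisfy (2) with equality.

With one early ad and one conversion, the probability of necessity is $1/2$ in the first population. In the second it is $1-\frac{(1/4)(2/3)}{2/9}=\frac14$. These responses depend on calendar time, whereas those in Definition 2 depend on the lag.

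## 4 Departures from Linearity

### 4.1 Saturating Links

Consider again one ad type and conversions only. Let $\psi\ge0$ vanish at nonpositive lags and agree on $(0,T)$ with a nonzero function analytic near $[0,T]$. Suppose that $N[A]$ is a Poisson process with intensity
$$
\varphi\Big(\sum_{s\in A}\psi(t-s)\Big),\qquad \varphi(a)=\mu+ba+\int_{(0,\infty)}\big(1-\exp(-ra)\big)\,\nu(dr), \tag{4}
$$
where $\mu>0$, $b\ge0$ and $\int\min(1,r)\,\nu(dr)<\infty$. These links are the Bernstein functions with a positive intercept. They include $\mu+a/(1+a)$, $\mu+\log(1+a)$ and $\mu+a^\gamma$ for $0<\gamma\le1$.

**Theorem 3.** *For every link in (4), some population without synergy generates these laws. All such populations have the same probabilities of necessity at almost every schedule if and only if $\varphi$ is affine.*

### 4.2 Approximate Fit

We next bound the error when a model fits only approximately. Fix $K$ pairs $(t,e)$, and let $Y[A]\in\mathbb N^K$ collect the counts $N_e[A](t)$ at these pairs. Define $Y^\Pi[A]$ likewise. Let $|\cdot|$ be the $\ell_1$ norm and $W_1$ the corresponding Wasserstein distance.

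**Theorem 4.** *Let $m\ge2$ and $0<\eta\le1/32$. Suppose that there is no synergy. Let $\Pi$ have finite mean counts and a nonrandom response $Q$, which need not be regular. Suppose that $W_1(Y[A],Y^\Pi[A])\le\eta$ for almost every schedule with at most $m$ ads.*

*(i) For almost every such $A$, every $R\subseteq A$ and every $\mathbf n\in\mathbb N^K$,*
$$
\sum_{\mathbf n'}\Big|\mathbb P\big(Y[A]=\mathbf n,\,Y[A\setminus R]=\mathbf n'\big)-\mathbb P\big(Y^\Pi[A]=\mathbf n,\,Y^\Pi[A\setminus R]=\mathbf n'\big)\Big|\le C\sqrt\eta\,\Big(\log\frac1\eta\Big)^{2|\mathbf n|}, \tag{5}
$$
*where $C$ depends only on $m$, $K$ and $|\mathbf n|$.*

*(ii) The exponent $1/2$ cannot be increased. There is a fixed model (1), with $K=2$ and $\mathbf n=(0,1)$, with the following property. For all $m$ and $\eta$ as above, some population satisfies the hypotheses and makes the left side of (5) at least $\exp(-6)\sqrt\eta/m$ on a set of schedules of positive measure.*

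When the conditioning events have positive probability, dividing (5) by $\mathbb P(Y^\Pi[A]=\mathbf n)$ bounds the total variation error of the counterfactual law given the observed counts.

## 5 Conclusion

Thinning was introduced into attribution as one way to construct a counterfactual path. We have shown that it gives the only possible answer, at almost every schedule, when a regular linear model fits and ads have no synergy. Heterogeneous customers and unlogged touchpoints require only that the score be averaged over the posterior.

The results have three limitations. They do not cover the removal of events that the firm cannot schedule. Theorem 1 establishes identification and gives no rate of estimation. The stability bound allows heterogeneous baselines but requires a common response to ads, and we do not know a corresponding bound for heterogeneous responses.

## Supplementary Materials

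### S1 Proof of Proposition 1

**(i)** We use a recursive form of the tree expansion of Hawkes cumulants (Jovanović, Hertz and Rotter, 2015). For an ad or event $y=(s,e)$, let $m_y$ and $\kappa_y$ be the factorial moment and factorial cumulant densities of its descendants, including unlogged ones.

Since the kernels are bounded, the descendants can be realized as a subpopulation of a Yule process. Hence these densities exist and are bounded at each order, and the number of descendants before $T$ has a finite exponential moment.

The descendants form a Poisson cluster process, in which each cluster is a child of $y$ together with that child's descendants. The factorial cumulant measure of such a process is the factorial moment measure of a cluster, integrated against the intensity of the centers (Daley and Vere-Jones, 2003, Section 6.3). For $y_i=(t_i,e_i)$ with $s<t_1<\dots<t_n$, only $y_1$ can be the center itself. Therefore
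$$
\kappa_y(y_1,\dots,y_n)=h_{ee_1}(t_1-s)\,m_{y_1}(y_2,\dots,y_n)+\sum_{e'}\int_s^{t_1}h_{ee'}(u-s)\,m_{(u,e')}(y_1,\dots,y_n)\,du,
$$
where a moment density of order zero equals $1$.

The difference $m_y-\kappa_y$ is a sum of products of cumulant densities of lower order. So the vector $\mathbf m(s)=(m_{(s,e)}(y_1,\dots,y_n))_e$ satisfies
$$
\mathbf m(s)=\mathbf b(s)+\int_s^{t_1}h(u-s)\,\mathbf m(u)\,du,
$$
where $\mathbf b$ is a polynomial in kernels and densities of lower order. The bounded solution of this Volterra equation is
$$
\mathbf m(s)=\mathbf b(s)+\int_s^{t_1}\Gamma(u-s)\,\mathbf b(u)\,du,\qquad\Gamma=\sum_{j\ge1}h^{*j}.
$$

On a convex complex neighborhood of $[0,T]$ where $\|h\|\le c$, we have $\|h^{*j}(t)\|\le c^j|t|^{j-1}/(j-1)!$. Thus $\Gamma$ is analytic there. Substituting $u=s+\tau(t_1-s)$ and using induction on $n$ shows that every density is analytic near $\{0\le s\le t_1\le\dots\le t_n\le T\}$.

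The logged densities are obtained by taking $s=0$ and logged types $e_i$. By analyticity, their Taylor coefficients determine them. By the exponential moment, they determine the logged law.

**(ii)** Choose a common $\delta$ and apply part (i) with horizon $\delta$. This gives smoothness. It also shows that if $\alpha$ and $\alpha'$ have the same Taylor coefficients, their clusters have the same law on $(0,\delta)$. The two intensity formulas then agree almost surely at almost every such time. Each $\psi_{e'e}$ is positive almost everywhere on $(0,\delta)$.

Fix an ad type $z$. On the event that the cluster is empty before $\delta$, equality of the intensities shows that row $z$ of $\alpha$ equals row $z$ of $\alpha'$.

Next let $z\to e_1\to\dots\to e_j$ be a shortest directed path of positive $\alpha$-coefficients to $e_j$, and suppose that the rows of its earlier vertices agree. With positive probability, the cluster before $\delta$ consists of one event of each type $e_1,\dots,e_j$, in this order. Comparing the intensities after the last event shows that row $e_j$ agrees too. By induction, all rows reachable from $z$ agree, and these rows determine $Q_z$. ∎

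### S2 A Universal Test Function

A *test function* is a Borel function $v(t,e)$ with values in $[-1/2,0]$, taken to be zero outside its stated time interval. For a path $c$, put
$$
W_v(c)=\prod_{y\in c}(1+v(y))\in(0,1],\qquad g^Q_x(v)=\int W_v\,dQ_x .
$$

**Lemma 1.** *There is a test function $v^\circ$ on $(0,T)$ with the following property. If $Q\ne Q'$ belong to a regular class and $\tau<T$, then $g^Q_x(v^\circ)\ne g^{Q'}_x(v^\circ)$ on a positive-measure set of ads later than $\tau$.*

*Proof.* **Step 1: a finite-dimensional problem.** For $k\ge1$, let $V_k$ be the vector space of families $P=(P_{e_1\dots e_n})_{1\le n\le k}$, where $P_{e_1\dots e_n}$ is a homogeneous polynomial of degree $k-n$ in $n$ variables. It is finite-dimensional. For a test function $v$ on $(0,1]$ and $s\in[0,1]$, define
$$
P[s,v]=\sum_{n=1}^k\sum_{e_1,\dots,e_n}\int_{0<t_1<\dots<t_n}P_{e_1\dots e_n}(t_1,\dots,t_n)\prod_{i=1}^nv(s+t_i,e_i)\,dt .
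$$
This is linear in $P$ and continuous in $s$.

If $P\ne0$, then $P[0,w]\ne0$ for some test function $w$. Indeed, choose a nonzero $P_{e_1\dots e_n}$ and ordered disjoint intervals $I_1,\dots,I_n\subset(0,1)$ over whose product it has a nonzero integral. For $w=\sum_ic_i\mathbf 1_{I_i\times\{e_i\}}$, that integral is the coefficient of $c_1\cdots c_n$ in the polynomial $P[0,w]$. Hence this polynomial does not vanish identically on $[-1/2,0]^n$.

**Step 2: one test function for all of $V_k$.** Define the subspace
$$
Z(v)=\{P\in V_k:\ P[s,v]=0\text{ for all }s\in[0,1]\},
$$
and choose $v^k$ to minimize its dimension. We claim that $Z(v^k)=\{0\}$.

Otherwise, take $0\ne P\in Z(v^k)$ and $w$ as in Step 1. For $0<r<1$, let $v_r$ equal $w$ on $(0,1-r]$, and put $v_r(1-r+rt,e)=v^k(t,e)$ for $t\in(0,1]$. Homogeneity gives
$$
P'[1-r+rs,v_r]=r^kP'[s,v^k]\qquad(P'\in V_k,\ s\in[0,1]),
$$
so $Z(v_r)\subseteq Z(v^k)$. As $r\to0$, we have $P[0,v_r]\to P[0,w]\ne0$. The inclusion is therefore strict for small $r$, a contradiction.

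**Step 3: concatenation.** Let $k_1,k_2,\dots$ list every positive integer infinitely often. Choose $r_j\in(0,1)$ with
$$
\sum_jr_j<T,\qquad\sum_{i>j}r_i\le r_j^{\,j+1},
$$
and put $s_j=T-\sum_{i\ge j}r_i$. Set $v^\circ=0$ up to $s_1$, and
$$
v^\circ(s_j+r_jt,e)=v^{k_j}(t,e),\qquad t\in(0,1].
$$

Let $Q\ne Q'$, and choose an ad type $z$ for which their Taylor coefficients differ. Assign weight $n+\ell$ to a coefficient of degree $\ell$ in a density of order $n$. Let $k$ be the least weight at which a difference occurs. The differences of weight $k$ form a nonzero $P\in V_k$.

Consider large $j$ with $k_j=k$, and ads $x=(s_j+r_js,z)$ with $s\in[0,1]$. All relevant lags are at most $2r_j$. We make three approximations to $g^Q_x(v^\circ)$ and $g^{Q'}_x(v^\circ)$, each with error $O(r_j^{k+1})$ uniformly in $s$.

- Replace $v^\circ$ by zero after $s_{j+1}$. The error is at most the expected number of events after that time, which is $O(r_j^{j+1})$.
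- Expand the product $W_v$ and keep the terms with at most $k$ factors $v$. By Bonferroni's inequalities, the error is at most the absolute value of the term of order $k+1$, whose expectation is $O(r_j^{k+1})$.
- Replace each density of order $n\le k$ by its Taylor polynomial of degree $k-n$.

Terms of weight below $k$ cancel, so
$$
g^Q_x(v^\circ)-g^{Q'}_x(v^\circ)=r_j^kP[s,v^k]+O(r_j^{k+1}).
$$
By Step 2 and continuity, $|P[s,v^k]|$ is bounded away from zero on an interval of values of $s$. Since $s_j\to T$, the lemma follows. ∎

### S3 Proof of Theorem 1

Draw $x_1,x_2,\dots$ independently and uniformly from $\mathcal X$. Given these ads, draw a family $(N_S)$, indexed by finite sets of positive integers, with the joint law of $(N[\{x_i:i\in S\}])$. Definition 1 makes this a measurable construction. Its law is invariant under finite permutations of the indices.

Write $[m]=\{1,\dots,m\}$, $C_0=N_\emptyset$ and $C_i=N_{\{i\}}-N_\emptyset$. At this stage, $C_i$ is a signed measure.

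**Step 1: condition (c) implies condition (b).** We use the theorem of Nisan and Szegedy (1994): a $\{0,1\}$-valued function on $\{0,1\}^n$ whose multilinear polynomial has degree at most $d$ depends on at most $J=d2^d$ variables. Under (c), it applies to $b_y(S)=\mathbf 1\{y\in N_S\}$, $S\subseteq[n]$, for every event $y$.

Fix $S\subseteq[m]$ and $j\in[m]\setminus S$. For $i\in\{j,m+1,\dots,n\}$, let $E_i$ be the event that, for some $y\in N_S$, the restriction of $b_y$ to subsets of $([m]\setminus\{j\})\cup\{i\}$ depends on variable $i$. At most $J|N_S|$ of these events occur. Transposing $i$ and $j$ leaves $N_S$ unchanged, so for every $L$,
$$
(n-m+1)\,\mathbb P(E_j,\ |N_S|\le L)\le JL .
$$
Letting $n\to\infty$ and then $L\to\infty$ gives $\mathbb P(E_j)=0$.

Thus, almost surely, whenever $y\in N_S$ with $S\subseteq[m]$, the function $b_y$ on subsets of $[m]$ depends only on the variables in $S$. If $S$ is minimal with $y\in N_S$, then
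$$
b_y(S')=b_y(S'\cap S)=\mathbf 1\{S\subseteq S'\}.
$$
Hence $N_{[m]}-C_0-\sum_{i\le m}C_i$ counts the events whose minimal set has at least two elements. It is nonnegative, which gives (b).

**Step 2: each ad adds events after it is shown.** Given the ads, the two sides of (2) have the same finite expectation by Assumption 1. Under (a) or (b), they are therefore equal almost surely. Applying this at a countable dense set of times gives
$$
N_S=C_0+\sum_{i\in S}C_i\qquad\text{for all finite }S. \tag{6}
$$

Fix a Borel set $I$ of events, and apply (6) to $S=\{i\le n:C_i(I)<0\}$. This gives $0\le N_S(I)\le C_0(I)-|S|$. By symmetry,
$$
n\,\mathbb P(C_1(I)<0)\le\mathbb E\,C_0(I)
$$
for all $n$, so this probability is zero. Taking $I$ to range over products of a rational interval and a type shows that $C_i$ is a nonnegative measure, and hence a path.

By Assumption 1, the conditional mean number of its events up to the time of $x_i$ is zero. So all events of $C_i$ occur after $x_i$.

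**Step 3: de Finetti's theorem.** The triples $(C_0,x_i,C_i)$, $i\ge1$, are exchangeable. Hence there is a random probability measure $M$ such that, given $(C_0,M)$, the pairs $(x_i,C_i)$ are i.i.d. with law $M$.

By the law of large numbers, the first marginal of $M$ is uniform. The ads are therefore independent of $(C_0,M)$. Disintegrate $M(dx,dc)=dx\,M_x(dc)$ in a jointly measurable way, with $dx$ normalized. For almost every $(x_1,\dots,x_m)$, the conditional law of $(C_0,\dots,C_m)$ is then
$$
\mathbb E\big[\delta_{C_0}\otimes M_{x_1}\otimes\dots\otimes M_{x_m}\big]. \tag{7}
$$

For a test function $v$, put $G_x(v)=\int W_v\,dM_x$. Regard $G(v)$ and $g^Q(v)$ as elements of $L^2(\mathcal X)$. Assumption 1, (6) and (7) give
$$
\mathbb E\Big[W_v(C_0)\prod_{i=1}^mG_{x_i}(v)\Big]=\mathbb E_\Pi\Big[W_v(B)\prod_{i=1}^mg^Q_{x_i}(v)\Big]
$$
for every $m\ge0$ and almost every tuple of ads.

Integrate this identity against products of elements of an orthonormal basis of $L^2(\mathcal X)$. All weighted mixed moments of the coordinates of $G(v)$ and $g^Q(v)$ then agree. These coordinates are bounded, so their moments determine the weighted laws. Thus, for every bounded Borel function $F$,
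$$
\mathbb E\big[W_v(C_0)F(G(v))\big]=\mathbb E_\Pi\big[W_v(B)F(g^Q(v))\big]. \tag{8}
$$

**Step 4: one response serves all test functions.** Let $\mathcal V$ consist of the test functions that agree with $v^\circ$ on some terminal interval $(\tau,T)$. For such a $v$, and almost every ad $x$ later than $\tau$,
$$
g^Q_x(v)=g^Q_x(v^\circ),\qquad G_x(v)=G_x(v^\circ). \tag{9}
$$
The first equality holds for every $Q$ by definition. The second holds almost surely, because Step 2 shows that $M_x$ is carried by paths whose events come after $x$.

By (9) and Lemma 1, the Borel map $Q\mapsto g^Q(v)$ is injective on $\mathcal Q$. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Corollary 15.2).

Take $F$ in (8) to be the indicator of the complement of this image. Since $W_v>0$, there is a $\mathcal Q$-valued random variable $\hat Q(v)$ with
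$$
G(v)=g^{\hat Q(v)}(v)\quad\text{almost surely}.
$$
Put $\hat Q=\hat Q(v^\circ)$. For almost every ad $x$ later than $\tau$, (9) gives
$$
g^{\hat Q(v)}_x(v^\circ)=g^{\hat Q(v)}_x(v)=G_x(v)=G_x(v^\circ)=g^{\hat Q}_x(v^\circ).
$$
Lemma 1 now yields $\hat Q(v)=\hat Q$ almost surely, for each $v\in\mathcal V$.

**Step 5: conclusion.** Let $w$ be a step test function with rational values and breakpoints. For rational $\tau<T$, let $w_\tau\in\mathcal V$ equal $w$ up to $\tau$ and $v^\circ$ afterwards. For every path $c$, we have $W_{w_\tau}(c)\to W_w(c)$ as $\tau\uparrow T$.

There are countably many pairs $(w,\tau)$. Step 4 and bounded convergence therefore show that, almost surely and for almost every $x$, we have $G_x(w)=g^{\hat Q}_x(w)$ for all such $w$. The integrals of these $W_w$ determine a finite measure on paths, since they give the joint generating functions of the counts in rational intervals. Hence $M_x=\hat Q_x$.

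Next let $H$ be the indicator of a Borel subset of $\mathcal Q$. In (8), take $v=w_\tau$ and let $F$ be $H$ composed with the inverse from Step 4. Letting $\tau\uparrow T$ gives
$$
\mathbb E[W_w(C_0)H(\hat Q)]=\mathbb E_\Pi[W_w(B)H(Q)].
$$
So $(C_0,\hat Q)$ has law $\Pi$. The law (7) is therefore that of $(B,C_{x_1},\dots,C_{x_m})$ in Definition 2, and (6) completes the proof. ∎

### S4 Proof of Theorem 2

By Theorem 1, we may compute in the cluster population. Condition on $\theta$, and generate all events by branching. The following calculation is the one underlying stochastic declustering (Zhuang, Ogata and Vere-Jones, 2002).

The joint density of $\bar D$ and an assignment of parents is $\exp(-\sum_e\int_0^T\lambda_e\,dt)$ times one factor for each customer event. That factor is the baseline if the event has no parent, and the kernel from its parent otherwise. The exponential does not depend on the assignment. Given $(\bar D,\theta)$, the parents are therefore independent, with probabilities proportional to the terms of (1).

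An event is absent under $A\setminus R$ exactly when it descends from an ad in $R$. Reveal the parents in time order, and let $R^\diamond$ consist of $R$ and its descendants found so far. The next event has its parent in $R^\diamond$ with probability (3).

Hence, given $(\bar D,\theta)$, the probability that $y^\star$ descends from $R$ is the total removal effect. Taking the conditional expectation given the logged path proves the theorem. ∎

### S5 Proof of Theorem 3

**Existence.** Take the following independent objects:

- a Poisson process $B$ of rate $\mu$;
- for each ad $s$, a Poisson cluster with intensity $b\psi(t-s)$;
- a Poisson process of *opportunities* $o=(t,r)$ with intensity $dt\,\nu(dr)$.

Each ad $s$ activates each opportunity independently with probability $1-\exp(-r\psi(t-s))$. Let $I_o(A)$ indicate that some ad in $A$ activates $o$. Let $N[A]$ consist of $B$, the clusters of the ads in $A$, and the times of the activated opportunities.

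By Poisson marking, $N[A]$ is Poisson with intensity (4). Since $I_o(A)\le\sum_{s\in A}I_o(\{s\})$, there is no synergy.

**Affine links.** The link is affine exactly when $\nu=0$. In that case, Proposition 1 and Theorem 1 give uniqueness.

**Nonaffine links.** Choose a set $J$ with $0<\nu(J)<\infty$. Let $o^*=(t^*,r^*)$ be the earliest opportunity in $(0,T/2)\times J$, and put $I^*(A)=I_{o^*}(A)$. If there is no such opportunity, put $I^*(A)=0$.

Let $E$ be the event that $B$ has exactly one point $u$ in $(T/2,T)$. Define $N'[A]$ from $N[A]$ by replacing $u$ with $\tilde u=3T/2-u$ whenever $E$ occurs and $I^*(A)=1$.

This reflection preserves the law of $B$, and $B$ is independent of everything else. So $N'[A]$ has the same law as $N[A]$. The combined contribution of $o^*$ and the reflection to $N'[A](t)-N'[\emptyset](t)$ is
$$
I^*(A)\Big(\mathbf 1\{t^*\le t\}+\mathbf 1_E\big(\mathbf 1\{\tilde u\le t\}-\mathbf 1\{u\le t\}\big)\Big).
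$$
The factor multiplying $I^*(A)$ does not depend on $A$, and it is nonnegative because $t^*<u$. Thus $N'$ has no synergy either.

If $A$ contains an ad before $T/2$, then
$$
\mathbb E\,|N'[A]\setminus N'[\emptyset]|-\mathbb E\,|N[A]\setminus N[\emptyset]|=\mathbb P(E)\,\mathbb P(I^*(A)=1)>0 .
$$
Each expectation equals $\mathbb E\sum_{y\in D}\mathrm{PN}_y(A\mid A,D)$ in its own population, and $D$ has the same law in both. The probabilities of necessity therefore differ with positive probability. ∎

### S6 Proof of Theorem 4

**Lemma 2.** *Let $H(w)=\sum_{\mathbf k\in\mathbb N^K}c_{\mathbf k}w^{\mathbf k}$ satisfy $\sum|c_{\mathbf k}|\le2$, and suppose that $|H|\le\varepsilon\le1/2$ on $[0,1]^K$. For every integer $L\ge\max\{\log_2(1/\varepsilon),|\mathbf k|\}$, we have $|c_{\mathbf k}|\le2\varepsilon(4L^2)^{|\mathbf k|}$.*

*Proof.* On $[0,1/2]^K$, the terms of degree above $L$ contribute at most $2^{-L}\le\varepsilon$. The remaining polynomial is therefore bounded by $2\varepsilon$ there. Markov's polynomial inequality states that $\|p'\|_\infty\le4L^2\|p\|_\infty$ for a polynomial of degree at most $L$ on an interval of length $1/2$. Apply it $|\mathbf k|$ times and evaluate at the origin. ∎

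**Proof of (i).** Put $Y_0=Y[\emptyset]$ and $\Delta_x=Y[x]-Y_0$. By (2), the integer vector
$$
Y_0+\sum_{x\in A}\Delta_x-Y[A]
$$
is nonnegative. Its counterpart in the cluster population is zero. For $1\le|A|\le m$, the Wasserstein bounds show that its expected $\ell_1$ norm is at most $2|A|\eta$. Hence
$$
\mathbb P\Big(Y[A]\ne Y_0+\sum_{x\in A}\Delta_x\Big)\le2|A|\eta . \tag{10}
$$

Sample ads as in Section S3. By (2), the number of sampled ads whose increment is negative in a given coordinate is at most that coordinate of $Y_0$. As in Step 2 there, it follows that $\Delta_x\ge0$ almost surely for almost every $x$.

As in Step 3, there are random laws $M_x$ on $\mathbb N^K$ such that, for almost every tuple of ads, $(Y_0,\Delta_{x_1},\dots,\Delta_{x_j})$ has law $\mathbb E[\delta_{Y_0}\otimes M_{x_1}\otimes\dots\otimes M_{x_j}]$. Let $q_x$ be the law of the count vector under $Q_x$. Let $G_x$ and $g_x$ be the generating functions of $M_x$ and $q_x$.

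Fix $w\in[0,1]^K$ and put $V_x=G_x(w)-g_x(w)$. For almost every $(x,x')$,
$$
\mathbb E[w^{Y_0}V_xV_{x'}]=\mathbb E\,w^{Y_0+\Delta_x+\Delta_{x'}}-g_{x'}(w)\,\mathbb E\,w^{Y[x]}-g_x(w)\,\mathbb E\,w^{Y[x']}+g_x(w)g_{x'}(w)\,\mathbb E\,w^{Y_0}.
$$
By (10), replacing the first term by $\mathbb E\,w^{Y[\{x,x'\}]}$ costs at most $4\eta$. Replacing the four expectations by their values in the cluster population costs at most another $4\eta$, and the result is zero. Thus $|\mathbb E[w^{Y_0}V_xV_{x'}]|\le8\eta$.

It follows that the average of $V_x$ over any interval of ads has squared norm at most $8\eta$ in $L^2(w^{Y_0}d\mathbb P)$. Lebesgue's differentiation theorem for Hilbert-valued functions gives
$$
\mathbb E[w^{Y_0}V_x^2]\le8\eta \tag{11}
$$
for almost every $x$. Using rational $w$ and continuity, we may take the same null set for all $w$.

Fix $A=\{x_1,\dots,x_\ell\}$ with $\ell\le m$, and vectors in $\mathbb N^K$ with $\mathbf n_0+\dots+\mathbf n_\ell=\mathbf n$. Define
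$$
Z_j=\mathbf 1\{Y_0=\mathbf n_0\}\prod_{i=1}^jM_{x_i}(\mathbf n_i),\qquad H_j(w)=\mathbb E\big[w^{Y_0}Z_{j-1}\big(G_{x_j}(w)-g_{x_j}(w)\big)\big].
$$
By (11) and the Cauchy–Schwarz inequality, $|H_j|\le\sqrt{8\eta}\le1/2$ on $[0,1]^K$. The coefficients of $H_j$ have absolute sum at most $2$, and its coefficient at $\mathbf n_0+\mathbf n_j$ is
$$
\mathbb EZ_j-q_{x_j}(\mathbf n_j)\,\mathbb EZ_{j-1}.
$$
Lemma 2 bounds this coefficient by $C\sqrt\eta(\log(1/\eta))^{2|\mathbf n|}$ in absolute value.

We also have $|\mathbb EZ_0-\mathbb P(Y^\Pi[\emptyset]=\mathbf n_0)|\le\eta$. Telescoping over $j$ gives, with a larger $C$,
$$
\Big|\mathbb P(Y_0=\mathbf n_0,\Delta_{x_1}=\mathbf n_1,\dots,\Delta_{x_\ell}=\mathbf n_\ell)-\mathbb P(Y^\Pi[\emptyset]=\mathbf n_0)\prod_{i=1}^\ell q_{x_i}(\mathbf n_i)\Big|\le C\sqrt\eta\,\Big(\log\frac1\eta\Big)^{2|\mathbf n|}.
$$
The number of decompositions of $\mathbf n$ is bounded in terms of $m$, $K$ and $|\mathbf n|$. Summing over them and applying (10) to $A$ and $A\setminus R$ proves (5).

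**Proof of (ii).** Use the model of Example 1, with $T=3$ and with baseline and kernel equal to $1$. Record the counts at times $2$ and $3$, and put $\delta=\sqrt{\eta/2}/m$. Modify the cluster population in two ways.

- Each early ad independently selects each baseline conversion in $(2,3)$ with probability $\delta$. A conversion selected by at least one ad occurs one time unit earlier.
- The cluster of an early ad has rate $1-\delta$ on $(1,2)$ and $1+\delta$ on $(2,3)$. All other rates are unchanged.

Advancing a conversion adds a nonnegative function to the cumulative count, and the selection indicator is subadditive. So there is no synergy.

With $k$ early ads, the path is Poisson by the marking and mapping theorems. Its rate differs from the model's by $-\epsilon_k$ on $(1,2)$ and by $+\epsilon_k$ on $(2,3)$, where
$$
0\le\epsilon_k=k\delta-1+(1-\delta)^k\le k^2\delta^2/2 .
$$
Coupling the Poisson counts in these two intervals gives $W_1(Y[A],Y^\Pi[A])\le3\epsilon_k\le\eta$ for $k\le m$.

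Let $A=R$ consist of one early ad. Since $\epsilon_1=0$, the event $Y[A]=(0,1)$ has the same probability in both populations, and this probability is at least $2\exp(-6)$. On this event, no conversion was advanced. The single conversion belongs to the ad's cluster with conditional probability $(1+\delta)/2$, compared with $1/2$ in the model. If it does, then $Y[\emptyset]=(0,0)$, and otherwise $Y[\emptyset]=(0,1)$.

The left side of (5) is therefore at least $2\exp(-6)\delta\ge\exp(-6)\sqrt\eta/m$. ∎
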